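\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem*{theorem}{Theorem}

\title{Complexity of majorants: a proof without games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shen proved that the shortest program for a total function lying everywhere above all total computable functions of Kolmogorov complexity at most $n$ has length $2^{n+O(1)}$, and that the length drops to $n+O(1)$ if the function only has to lie above them eventually. We give a short proof. The infinite game and the induction behind the exponential lower bound are replaced by one observation: such a majorant lets us find an incompressible string of exponential length.
\end{abstract}

Following Schnorr~\cite{schnorr}, we define the complexity $C(f)$ of a computable function $f$ as the length of its shortest program. Programs are binary strings and compute partial functions from $\mathbb N$ to $\mathbb N$. The programming language is assumed to be optimal: for each partial computable function $V(w,k)$ there is a constant $c$ such that, for every string $w$, the function $k\mapsto V(w,k)$ has a program of length at most $|w|+c$. In other words, if a fixed algorithm computes $f$ with \emph{advice}~$w$, then $C(f)\le |w|+O(1)$.

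Milovanov asked how complex a common majorant of all total computable functions of complexity at most $n$ has to be. As in~\cite{shen}, we consider two kinds of majorants:
\begin{itemize}
\item $g$ \emph{exceeds} $f$ if $g(k)>f(k)$ for every $k$;
\item $g$ \emph{weakly exceeds} $f$ if $g(k)>f(k)$ for all but finitely many $k$.
\end{itemize}

Shen~\cite{shen} found the answer in both cases.

\begin{theorem}
Let $F_n$ be the set of total computable functions of complexity at most~$n$.
\begin{itemize}
\item The least complexity $W(n)$ of a total computable function that weakly exceeds every member of $F_n$ is $n+O(1)$.
\item The least complexity $M(n)$ of a total computable function that exceeds every member of $F_n$ is $2^{n+O(1)}$.
\end{itemize}
\end{theorem}

Three of the four bounds are easy, and for them we recall Shen's arguments. The difficulty is the lower bound for $M(n)$. The only earlier proof we know, that of~\cite{shen}, builds a winning strategy in an infinite game by induction. Instead, we adapt a device that goes back to the theorem of Miller and Martin~\cite{miller-martin} that nonzero degrees below $\mathbf 0'$ are hyperimmune (see also~\cite[Chapter~5]{soare}). If we can bound the wait until a converging approximation is next correct, then we can find its limit, by looking for a long enough interval without changes. What we add is to apply this device to each bit of an incompressible string separately. No result of these works is used in the proof.

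\begin{proof}
No function weakly exceeds itself, so $M(n)\ge W(n)>n$.

To bound $W(n)$ from above, let $N$ be the number of total programs of length at most~$n$. The advice is $N$ written with exactly $n+1$ bits, so it also determines $n$. On input $k$, run all programs of length at most $n$ on $0,\ldots,k$ in parallel, until $N$ of them have halted on all these inputs. Output $1$ plus the sum of the values of these $N$ programs at~$k$. The computation always terminates. For large $k$, every non-total program of length at most $n$ diverges somewhere on $0,\ldots,k$, so the $N$ programs found are exactly the total ones. Hence $W(n)\le n+O(1)$, and the first part is proved.

To bound $M(n)$ from above, take as advice the $2^{n+1}-1$ bits that tell which programs of length at most $n$ are total. On input $k$, output $1$ plus the sum of the values of these total programs at~$k$. Hence $M(n)\le 2^{n+1}+O(1)$.

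Now we prove the lower bound. Fix $n$, let $m=2^n$, and run all programs of length less than $m$ on input~$n$. There are fewer than $2^m$ of them, so some $m$-bit string is output by none of them (we identify $m$-bit strings with numbers below $2^m$). Let $x$ be the first such string, and let $x_t$ be the first $m$-bit string that none of them outputs within $t$ steps. Then $x_t$ is computable from $n$ and $t$, and $x_t=x$ for all large~$t$.

For each position $i=0,\ldots,m-1$, consider the function that waits until the $i$th bit is correct:
\[
  f_i(t)=\min\{\,s\ge t : x_s[i]=x[i]\,\}.
\]
It is total, since $x_s=x$ for large $s$. To compute it, we need only $n+1$ bits of advice: the number $i$ written with exactly $n$ bits (which also gives $n$), and the single bit $x[i]$. So all the $f_i$ belong to $F_{n+c}$, where $c$ does not depend on~$n$.

Let $g$ be a total computable function that exceeds every member of $F_{n+c}$. Then $t\le f_i(t)<g(t)$ for all $i$ and $t$, so every bit is correct at some moment between $t$ and $g(t)$. Therefore,
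\begin{quote}
\emph{if $x_t=x_{t+1}=\dots=x_{g(t)}$, then $x_t=x$.}
\end{quote}
This condition holds for all large $t$, and it can be checked using $n$ and a program for~$g$. So a fixed algorithm, with a shortest program for $g$ as advice and $n$ as input, finds $x$: it searches for $t$ satisfying the condition and outputs $x_t$. Thus some program of length at most $C(g)+O(1)$ outputs $x$ on input~$n$. By the choice of $x$, that program has length at least $2^n$. We conclude that
\[
  M(n+c)\ge 2^n-O(1).
\]
Hence $M(n)\ge 2^{n-c-1}$ for all large $n$. Since $M(n)\ge1$ for the remaining $n$, the second part is proved.
\end{proof}

Note that it is essential to treat the bits separately. The function $f$ that waits until the whole string is correct has complexity at least $2^n-O(1)$, because $x=x_{f(0)}$, so $g$ need not exceed it. Each $f_i$ carries just one bit of $x$ together with its position, and a common majorant collects all $2^n$ of these bits.

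\end{document}
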